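# A SHORT PROOF THAT THE OPTIMALITY OF ORTHOGONAL MATCHING PURSUIT IS GLOBALLY NESTED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mailhé, Sturm and Plumbley proved that if Orthogonal Matching Pursuit (OMP) is optimal for all supports of a size $s$ not exceeding the rank of the dictionary, then it is optimal for all smaller supports. Their proof uses a refined spark theorem and both directions of the Exact Recovery Condition (ERC). We give a proof of a few lines that needs only the Cauchy–Schwarz inequality and the intersection of two supports. The spark bound becomes a corollary, and the nestedness of the ERC and of General MP extends up to the rank. We also determine what remains true when recovery is assumed only for signals with exactly $s$ nonzero coefficients.

***Index Terms*—** Sparsity, Orthogonal Matching Pursuit, Exact Recovery Condition, Nested supports, Spark

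## 1. INTRODUCTION

A sparse representation writes a signal as a combination of a few *atoms* from a *dictionary*. OMP [1] builds such a representation one atom at a time, and Tropp's ERC [2] describes the supports on which it never makes a wrong choice. Success on one support does not imply success on its subsets. However, Mailhé, Sturm and Plumbley showed that success on all supports of one size implies success on all smaller supports [3, Theorem 7]. They call this *global nestedness*.

How much theory does that result require? We show that it follows directly from the selection rule of OMP, because a normalized atom is always a best match for itself.

Section 2 recalls the setting and the earlier proof. The new proof consists of Theorems 1 and 2, in Sections 3 and 4, and relies on no cited result. Section 5 is a complement on the role of ties.

## 2. STATE OF THE ART

As in [3], the dictionary $\mathbf{\Phi}=(\boldsymbol{\varphi}_n)_{1\le n\le N}$ consists of $N>M$ unit vectors that span $\mathbb{C}^M$. For a support $\Gamma\subseteq[1,N]$, let $\mathbf{\Phi}_\Gamma$ be the corresponding subdictionary and $V_\Gamma$ its span. We say that $\Gamma$ has *full rank* if its atoms are linearly independent. The *spark* of $\mathbf{\Phi}$ is the smallest size of a support that does not have full rank. The number of nonzero entries of $\mathbf{x}$ is $\|\mathbf{x}\|_0$.

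### 2.1. Greedy algorithms

The best matches for a vector $\mathbf{r}\ne\mathbf{0}$ form the set

$$B(\mathbf{r})\triangleq\operatorname*{argmax}_{n\in[1,N]}|\langle\mathbf{r},\boldsymbol{\varphi}_n\rangle| .$$

A General MP algorithm [4] starts with the residual $\mathbf{r}$ equal to the signal $\mathbf{y}$. At each iteration it selects an index in $B(\mathbf{r})$. The new residual is $\mathbf{y}$ minus some combination of the atoms selected so far. For OMP, that combination is the orthogonal projection of $\mathbf{y}$ on their span, and the algorithm stops when the residual vanishes.

Because of ties, several *runs* may be possible on one signal. A run of OMP on $\mathbf{\Phi x}$ *recovers* $\mathbf{x}$ if it selects exactly the support of $\mathbf{x}$ and returns the coefficients $\mathbf{x}$.

### 2.2. Optimality and nestedness

OMP is *optimal* for a full-rank support $\Gamma$ if every run on every signal of $V_\Gamma$ selects only indices of $\Gamma$ and returns the coefficients of the signal on $\Gamma$. This is the standard worst-case convention, in which a tie with a wrong atom counts as a failure [5, Section II-D]. It is the one used in the proofs of [3], where optimality on a full-rank support is equivalent to

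$$\max_{n\notin\Gamma}\|\mathbf{\Phi}_\Gamma^\dagger\boldsymbol{\varphi}_n\|_1<1. \tag{ERC}$$

Likewise, a General MP algorithm is *stable* for $\Gamma$ if every run on every signal of $V_\Gamma$ selects only indices of $\Gamma$.

A property of supports is *globally nested up to size $K$* if, for each $s\le K$, its validity for all supports of size $s$ implies its validity for all smaller ones. Theorem 7 of [3] states that the optimality of OMP is globally nested up to size $M$. An earlier example of non-nestedness for the ERC [6] uses non-normalized atoms and does not reflect the behavior of OMP [7].

The proof in [3] is the simplest earlier one that we know. It first strengthens the spark theorem of Donoho and Elad [8] by a construction with two cases, and deduces that $2s<\operatorname{spark}(\mathbf{\Phi})$. That bound provides the full rank needed for the converse of the ERC. A failing support is then enlarged to size $s$ while avoiding the wrongly selected atom, which contradicts the stability theorem of [4]. Our intersection step is a form of this last idea. What is new is that all the other steps can be replaced by observation (2) below.

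## 3. OPTIMALITY AND BEST MATCHES

Optimality is decided at the first iteration. This standard fact underlies Tropp's analysis [2] (see also [9, Proposition 3.5]), and we include its proof.

**Theorem 1** (Reduction to the first iteration)**.** *OMP is optimal for a full-rank support $\Gamma$ if and only if*

$$B(\mathbf{r})\subseteq\Gamma\quad\text{for all nonzero }\mathbf{r}\in V_\Gamma. \tag{1}$$

*Proof.* The condition is necessary because a run on $\mathbf{r}$ can start with any index of $B(\mathbf{r})$. Conversely, under (1), a run on a signal of $V_\Gamma$ keeps its residuals in $V_\Gamma$ and its indices in $\Gamma$, by induction. No index is repeated, since a nonzero residual is orthogonal to the selected atoms but not to all atoms. So the run stops, and it returns the right coefficients because $\Gamma$ has full rank. □

## 4. GLOBAL NESTEDNESS

### 4.1. Result for OMP

The following statement contains Theorem 7 of [3]. It assumes nothing about rank-deficient supports, so it does not matter how optimality is defined for them.

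**Theorem 2** (Global nestedness for OMP)**.** *Let $1\le s\le M$. If OMP is optimal for all full-rank supports of size $s$, then every support of size at most $s$ has full rank and OMP is optimal for it. In particular, every $\mathbf{x}$ with $\|\mathbf{x}\|_0\le s$ is recovered by every run on $\mathbf{\Phi x}$.*

*Proof.* The atoms are normalized, so $n\in B(\boldsymbol{\varphi}_n)$ by the Cauchy–Schwarz inequality. Hence

$$\text{if }\Gamma\text{ satisfies (1) and }n\notin\Gamma,\text{ then }\boldsymbol{\varphi}_n\notin V_\Gamma. \tag{2}$$

Let $T$ be a full-rank support of size $s-1$. Since $s-1<M$, some atom $\boldsymbol{\varphi}_k$ lies outside $V_T$. Then $T\cup\{k\}$ has full rank and size $s$, so it satisfies (1). Since $s<N$, there is an index $l\notin T\cup\{k\}$. By (2), $\boldsymbol{\varphi}_l$ also lies outside $V_T$, so $T\cup\{l\}$ satisfies (1) too. For every nonzero $\mathbf{r}\in V_T$ we get

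$$B(\mathbf{r})\subseteq(T\cup\{k\})\cap(T\cup\{l\})=T. \tag{3}$$

By descending induction, all full-rank supports of size at most $s$ satisfy (1). By (2), adding an index to any of them preserves full rank. Starting from the empty support, we conclude that all supports of size at most $s$ have full rank. □

### 4.2. Consequences for the spark, the ERC and General MP

The spark bound, which is an ingredient of the proof in [3], now follows from the usual splitting of a null vector [8].

**Theorem 3** (Spark bound)**.** *Under the hypothesis of Theorem 2, $2s<\operatorname{spark}(\mathbf{\Phi})$.*

*Proof.* Suppose that $\mathbf{\Phi z}=\mathbf{0}$ and $\|\mathbf{z}\|_0\le2s$. Write $\mathbf{z}=\mathbf{x}_1-\mathbf{x}_2$ with $\|\mathbf{x}_1\|_0,\|\mathbf{x}_2\|_0\le s$. A run on $\mathbf{\Phi x}_1=\mathbf{\Phi x}_2$ returns both $\mathbf{x}_1$ and $\mathbf{x}_2$, so $\mathbf{z}=\mathbf{0}$. □

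Theorems 8 and 9 of [3] give the next result up to size $\operatorname{spark}(\mathbf{\Phi})-1$. For the ERC, the extension to the rank is mentioned there but left unproved.

**Theorem 4** (Global nestedness for the ERC and General MP)**.** *The ERC and the stability of any General MP algorithm are globally nested up to size $M$.*

*Proof.* By Theorem 2, it suffices to show that both properties are equivalent to (1) on full-rank supports. For stability, the argument of Theorem 1 applies. For the ERC, we repeat Tropp's argument [2]. If $\mathbf{r}\in V_\Gamma$, then

$$\langle\mathbf{r},\boldsymbol{\varphi}_n\rangle=\langle\mathbf{\Phi}_\Gamma^*\mathbf{r},\mathbf{\Phi}_\Gamma^\dagger\boldsymbol{\varphi}_n\rangle. \tag{4}$$

Condition (1) says that this has modulus less than $\|\mathbf{\Phi}_\Gamma^*\mathbf{r}\|_\infty$ whenever $n\notin\Gamma$ and $\mathbf{r}\ne\mathbf{0}$. Since $\mathbf{\Phi}_\Gamma^*$ maps $V_\Gamma$ bijectively onto $\mathbb{C}^{\operatorname{card}(\Gamma)}$, this is the ERC by the duality of the $\ell_1$ and $\ell_\infty$ norms. □

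## 5. EXACT SPARSITY AND TIES

The phrase "OMP recovers all $s$-sparse signals" could also be read as covering only the signals whose sparsest representations have exactly $s$ atoms. That hypothesis is weaker than the one of Section 2.2. We show that it still gives nestedness up to exact ties, and that this exception cannot be removed.

### 5.1. Nestedness up to ties

**Theorem 5** (Nestedness from exact sparsity)**.** *Let $1\le s\le M$ and fix any rule for breaking ties. Suppose that OMP selects exactly $\Gamma$ whenever $\Gamma$ has size $s$ and is a sparsest support of the signal. Then every support $\Gamma$ of size at most $s$ has full rank and satisfies*

$$B(\mathbf{r})\cap\Gamma\neq\emptyset\quad\text{for all nonzero }\mathbf{r}\in V_\Gamma. \tag{5}$$

*Hence OMP recovers every $\mathbf{x}$ with $\|\mathbf{x}\|_0\le s$, unless it resolves an exact tie between a correct and a wrong atom in favor of the wrong one.*

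*Proof.* Let $\Gamma$ have full rank and size $s$. The signals of $V_\Gamma$ that can be written with fewer than $s$ atoms lie in finitely many proper subspaces. So the signals with sparsest support $\Gamma$ are dense in $V_\Gamma$. Their largest correlation is attained in $\Gamma$, and (5) follows for $\Gamma$ by continuity.

No two atoms are collinear. Otherwise, take such a $\Gamma$ containing one of them and a signal with sparsest support $\Gamma$. Exchanging the two atoms gives a second sparsest support, and OMP cannot return both. Thus $B(\boldsymbol{\varphi}_n)=\{n\}$, and (2) holds with (5) in place of (1).

We can now repeat the proof of Theorem 2 with (5) in place of (1). Only step (3) changes. Suppose that $T\cup\{k\}$ and $T\cup\{l\}$ satisfy (5), but that $B(\mathbf{r})\cap T=\emptyset$ for some nonzero $\mathbf{r}\in V_T$. Take $j\in B(\mathbf{r})$. Exchanging $k$ and $l$ if necessary, assume $k\ne j$. Let $c_n=\langle\mathbf{r},\boldsymbol{\varphi}_n\rangle$ and $\mathbf{r}'=\mathbf{r}-\varepsilon c_k\boldsymbol{\varphi}_k\in V_{T\cup\{k\}}$, with $0<\varepsilon<1$. Since $|c_k|\le|c_j|$, $c_j\ne0$ and $|\langle\boldsymbol{\varphi}_k,\boldsymbol{\varphi}_j\rangle|<1$,

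$$|\langle\mathbf{r}',\boldsymbol{\varphi}_j\rangle|>(1-\varepsilon)|c_j|\ge(1-\varepsilon)|c_k|=|\langle\mathbf{r}',\boldsymbol{\varphi}_k\rangle|.$$

For small $\varepsilon$, the atom $\boldsymbol{\varphi}_j$ also remains strictly better than every atom of $T$. Then $B(\mathbf{r}')$ misses $T\cup\{k\}$, a contradiction. The claim about recovery follows from (5) as in Theorem 1. □

### 5.2. Ties can occur

Shen and Mousavi [10] showed, on a single support of size 3, that the necessity of the ERC depends on the precise meaning of recovery. The next example concerns all supports of one size at once.

**Theorem 6** (Sharpness of Theorem 5)**.** *There is a normalized overcomplete dictionary for which every $\mathbf{x}$ with $\|\mathbf{x}\|_0=6$ is recovered by every run, while all atoms tie at the first iteration for some signal whose sparsest support has size 5.*

*Proof.* Let $L>12$ be even and let $\boldsymbol{\sigma}\in\{-1,1\}^L$ have zero sum. The matrix

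$$\mathbf{W}=\frac{4}{5(L+1)}\left(L\,\mathbf{I}+2\,\mathbf{1}\mathbf{1}^T-\boldsymbol{\sigma}\boldsymbol{\sigma}^T\right)$$

is positive semidefinite, with kernel spanned by $\boldsymbol{\sigma}$. Its diagonal entries are $4/5$ and its other entries lie in $(0,3/L)$. It is the Gram matrix of vectors $\mathbf{w}_1,\dots,\mathbf{w}_L$ that span $\mathbb{C}^{L-1}$. In $\mathbb{C}^5\oplus\mathbb{C}^{L-1}$, take as atoms the canonical basis $\mathbf{e}_1,\dots,\mathbf{e}_5$ of $\mathbb{C}^5$ and the unit vectors

$$\boldsymbol{\psi}_j=\mathbf{u}/5+\mathbf{w}_j,\qquad\text{where }\mathbf{u}=\mathbf{e}_1+\dots+\mathbf{e}_5.$$

Then $N=M+1$, and up to scaling the only linear relation is $\sum_j\sigma_j\boldsymbol{\psi}_j=\mathbf{0}$. So any representation with at most 6 atoms is the unique sparsest one. The 5-sparse signal $\mathbf{u}$ has correlation 1 with every atom.

Now let $\Gamma$ consist of $a$ atoms $\mathbf{e}_i$ and $b=6-a$ atoms $\boldsymbol{\psi}_j$.

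*Case $a=5$.* Let $\boldsymbol{\psi}_k$ be the sixth atom. For $j\ne k$, the projection of $\boldsymbol{\psi}_j$ on $V_\Gamma$ is $\lambda\boldsymbol{\psi}_k+(1-\lambda)\mathbf{u}/5$, with $\lambda=W_{jk}/W_{kk}\in(0,1)$. This is a convex combination of the six atoms with positive weights. So $\boldsymbol{\psi}_j$ can be a best match for a nonzero $\mathbf{r}\in V_\Gamma$ only if the six correlations of $\mathbf{r}$ on $\Gamma$ are equal, that is, only if $\mathbf{r}$ is a multiple of $\mathbf{u}$. A signal with six nonzero coefficients on $\Gamma$ is not such a multiple. Neither is a later nonzero residual, which is orthogonal to a selected atom. So every run on such a signal succeeds.

*Case $a\le4$.* As $L\to\infty$, the inner product of two distinct atoms tends uniformly to $1/5$, except between two atoms $\mathbf{e}_i$, where it is 0. The limit Gram matrix of $\Gamma$ is invertible, since it corresponds to orthogonal nonzero vectors $\mathbf{w}_j$. In this limit, the projection of an outside atom on $V_\Gamma$ has a coefficient $p$ on each $\mathbf{e}_i$ of $\Gamma$ and $q$ on each $\boldsymbol{\psi}_j$ of $\Gamma$, where

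$$5p+bq=\eta,\qquad ap+(4+b)q=1.$$

Here $\eta=1$ if the outside atom is some $\boldsymbol{\psi}_j$, and $\eta=0$ otherwise. With $D=20+5b-ab>0$, the solutions are $(p,q)=(4,5-a)/D$ and $(p,q)=(-b,5)/D$ respectively. The $\ell_1$ norms $a|p|+b|q|$ are then

$$1-\frac{20-4a}{D}\qquad\text{and}\qquad1-\frac{20-2ab}{D}.$$

Both are less than 1, because $a\le4$ and $ab\le9$. There are finitely many limit systems, so for large $L$ all these supports satisfy the ERC. By (4) and Theorem 1, OMP is optimal for them. □

## 6. CONCLUSION

Global nestedness for OMP rests on two observations: the span of a support for which OMP is optimal contains no other atom, and a support is the intersection of two of its one-atom extensions. They prove the theorem of Mailhé, Sturm and Plumbley over its whole range, without the spark or the ERC. The results on the spark, the ERC and General MP follow as corollaries. If recovery is assumed only at exact sparsity $s$, the same argument gives nestedness up to ties, and those ties can occur.
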